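\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bw}{\bar{w}}
\newcommand{\hw}{\hat{w}}

\title{A Short Proof of the Minimax Regret for Cascading Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cascading bandit, a learner uses click feedback to decide which $K$ of $L$ items belong in a ranked list. Vial, Sanghavi, Shakkottai, and Srikant showed that the minimax regret over $n$ rounds is $\tilde{\Theta}(\sqrt{nL})$, that \texttt{CascadeKL-UCB} and \texttt{CascadeUCB-V} attain this rate, and that \texttt{CascadeUCB1} does not. We give short proofs of all three statements. The main observation is that the square root of a list's click probability is a weighted Euclidean norm of the square roots of its attraction probabilities. The triangle inequality for this norm, the variance of a sample mean, and the fixed-sample Chernoff bound then give regret at most $10\sqrt{nL}(1+\log n)$ for both optimal algorithms. The argument uses no reward gaps, high-probability events, empirical Bernstein bound, or maximal inequality.
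\end{abstract}

\section{Introduction} \label{secIntro}

In the cascade model of \cite{craswell2008}, a user reads a list of $K$ items from the top and stops at the first one they find attractive. The items come from a set $[L]=\{1,\ldots,L\}$, and item $e$ is attractive with probability $\bw(e)$, independently of the others. In the bandit version \citep{kveton2015,combes2015}, the vector $\bw$ is unknown. A learner displays one list in each of $n$ rounds, sees where the user stopped, and tries to collect nearly as many clicks as the best list would.

The main theorem of \cite{vial2022} says that two variance-aware algorithms, \texttt{CascadeKL-UCB} and \texttt{CascadeUCB-V}, have regret $\tilde{O}(\sqrt{nL})$ on every instance, whatever the value of $K$. Two lower bounds accompany it: every algorithm has worst-case regret $\Omega(\sqrt{nL})$, and the Hoeffding-based \texttt{CascadeUCB1} has worst-case regret $\Omega(\sqrt{nLK})$.

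The original proof of the upper bound matches displayed items to optimal ones, splits the pairs at a gap threshold that depends on the $K$-th largest mean, and treats small and large gaps separately. It also imports a different confidence theorem for each algorithm. Later work recovers the rate for related algorithms within more general frameworks (see Table \ref{tabSummary}). Here we give a direct proof for the two original algorithms. It is contained in Appendices \ref{appGeneral} and \ref{appUpper}, and the only concentration inequality it cites is Chernoff's.

\begin{table}[t]
\centering
\caption{Proofs of $\tilde{O}(\sqrt{nL})$ regret. Appendix \ref{appRelated} gives a fuller comparison.}
\label{tabSummary}
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
{\bf Paper} & {\bf Index} & {\bf From items to lists} & {\bf Validity of the index} \\
\midrule
\cite{vial2022} & KL-UCB, UCB-V & matching and gap split & peeling, empirical Bernstein \\
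\cite{liu2022,liu2023} & UCB-V variant & variance-modulated smoothness & empirical Bernstein \\
\cite{du2024} & UCB-V variant & value function decomposition & empirical Bernstein \\
\cite{hu2026} & their own & Hellinger chain rule & high-probability event \\
This paper & KL-UCB, UCB-V & triangle inequality & fixed-sample Chernoff \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

{\bf Upper bound.} A single argument shows that \texttt{CascadeKL-UCB} and \texttt{CascadeUCB-V} have regret at most $10\sqrt{r^* nL}(1+\log n)$, where $r^*\leq 1$ is the optimal click probability (Theorem \ref{thmUpper}). The algorithms keep their original constants, and there is no restriction on $n$, $L$, $K$, or $\bw$. The original proof gives $O(\sqrt{nL}\log^2 n)$.

{\bf Lower bounds.} We obtain the $\Omega(\sqrt{nL})$ bound (Theorem \ref{thmLower}) by carrying the leave-one-out argument of \cite{chen2018} over from assortment selection. We obtain the $\Omega(\sqrt{nLK})$ bound for \texttt{CascadeUCB1} (Theorem \ref{thmUcb}) by a counting argument and Markov's inequality. Both hold under weaker assumptions than the original statements.

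{\bf Discussion.} The rates are due to \cite{vial2022}, and our contribution lies in the proofs. Our three theorems imply the three theorems with the same numbers in their paper. We do not revisit their additional result on linear rewards.

\subsection{Why does the length of the list disappear?} \label{secIntuition}

Let $\rho_k$ be the probability that the user reaches the $k$-th item of a list $(a_1,\ldots,a_K)$. The click probability is $\sum_k \rho_k \bw(a_k)$, which is the squared norm of $\sqrt{\bw}$ under the weights $\rho_k$. Replacing $\bw$ by a larger vector $U$ of upper confidence bounds can only decrease the weights. The square root of the click probability therefore increases by at most
\[
\Big( \sum_{k=1}^K \rho_k \big( \sqrt{U(a_k)} - \sqrt{\bw(a_k)} \big)^2 \Big)^{1/2} .
\]
After $s$ observations of an item, a variance-aware index satisfies $(\sqrt{U}-\sqrt{\bw})^2 \lesssim \log(n)/s$, whatever the mean. Each such term is weighted by exactly the probability of observing that item once more. Thus each item contributes one harmonic sum over the whole game, and the squared errors add up to $O(L\log^2 n)$. Cauchy--Schwarz turns this into regret $O(\sqrt{nL}\log n)$.

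\section{Preliminaries} \label{secModel}

An instance consists of integers $1\leq K\leq L$ and a vector $\bw\in[0,1]^L$. A \emph{list} is a sequence $A=(a_1,\ldots,a_K)$ of distinct items. For $v\in[0,1]^L$, define
\begin{equation} \label{eqClick}
\rho_k(A,v)=\prod_{i<k}(1-v(a_i)), \qquad r(A,v)=1-\prod_{k=1}^K(1-v(a_k))=\sum_{k=1}^K \rho_k(A,v)\,v(a_k).
\end{equation}
Under attraction probabilities $v$, these are the probability that position $k$ is examined and the probability of a click.

In round $t$, a policy $\pi$ chooses a list $A_t=(a_1^t,\ldots,a_K^t)$ based on the past. The user examines its items in order until one is clicked or the list ends, and the learner sees the outcomes of the examined items. As usual, we draw the outcomes in advance. Each item $e$ has its own independent i.i.d.\ $\mathrm{Bernoulli}(\bw(e))$ sequence, whose $s$-th term is revealed at the $s$-th examination of $e$. Let $\hw_s(e)$ be the mean of the first $s$ terms, and let $T_t(e)$ be the number of examinations of $e$ in rounds $1,\ldots,t$. Let $A^*$ maximize $r(\cdot,\bw)$ and put $r^*=r(A^*,\bw)$. The regret is
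\[
R_{\pi,\bw}(n)=\E\sum_{t=1}^n\big(r^*-r(A_t,\bw)\big).
\]
We write $d(p,q)=p\log\frac{p}{q}+(1-p)\log\frac{1-p}{1-q}$ for the Bernoulli relative entropy and $x_+=\max\{x,0\}$. The excess of $a$ over $b$ on the square-root scale is measured by
\[
h(a,b)=\big(\sqrt{a}-\sqrt{b}\big)_+^2 .
\]

\section{Results for the tabular case} \label{secResults}

We start with the bound that applies to all policies.

\begin{thm} \label{thmLower}
Let $n\geq L\geq 4K$. Every policy $\pi$ has $R_{\pi,\bw}(n)\geq\sqrt{nL}/30$ for some $\bw\in[0,1]^L$.
\end{thm}

Each of the three algorithms displays the $K$ items with the largest indices, in decreasing order and with ties broken arbitrarily. An item that has never been examined gets the maximal index, which is $1$ in \eqref{eqKl} and $+\infty$ in \eqref{eqV} and \eqref{eqOne}. Otherwise, with $s=T_{t-1}(e)$ and $p=\hw_s(e)$, the index of $e$ in round $t$ is
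\begin{align}
&\max\{u\in[0,1]: s\,d(p,u)\leq\log t+3\log\log t\} && \text{for \texttt{CascadeKL-UCB}}, \label{eqKl}\\
&p+\sqrt{4p(1-p)\log(t)/s}+6\log(t)/s && \text{for \texttt{CascadeUCB-V}}, \label{eqV}\\
&p+\sqrt{1.5\log(t)/s} && \text{for \texttt{CascadeUCB1}}. \label{eqOne}
\end{align}
Since \eqref{eqKl} is undefined for $t\leq 2$, the next theorem allows arbitrary lists in the first two rounds.

\begin{thm} \label{thmUpper}
Let $\pi$ be \texttt{CascadeKL-UCB} or \texttt{CascadeUCB-V}. For every instance and every $n\geq1$,
\[
R_{\pi,\bw}(n)\leq 10\sqrt{r^* nL}\,(1+\log n).
\]
\end{thm}

\begin{rem}
The proof does not use the order in which the $K$ chosen items are displayed. It also allows any threshold between $\log t$ and $6\log t$ in \eqref{eqKl}, so the term $3\log\log t$ can be dropped.
\end{rem}

\begin{thm} \label{thmUcb}
Let $L\geq 8K$ and $n\geq LK$, and let $\pi$ be \texttt{CascadeUCB1}. Then $R_{\pi,\bw}(n)\geq\sqrt{nLK}/128$ for some $\bw\in[0,1]^L$.
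\end{thm}

\begin{rem}
In \cite{vial2022}, Theorem \ref{thmLower} also requires that $K$ divide $L$, and Theorem \ref{thmUcb} also requires $L\geq800K$ and $n\geq49K^4$.
\end{rem}

\section{Overview of the analysis} \label{secAnalysis}

Complete proofs are in Appendices \ref{appNotes}--\ref{appUcb}.

{\bf Theorem \ref{thmUpper} proof.} We apply the triangle inequality of Section \ref{secIntuition} once to the displayed list and once to the optimal list (Lemma \ref{lemGeneral}). This leaves two costs for each item. An index that is too high costs $O(\log(n)/s)$ in expectation at the item's $s$-th examination, by the variance of a sample mean. An index that is too low costs $O(\log(n)/t)$ in expectation in round $t$, by the Chernoff bound. Both costs sum to $O(\log^2 n)$ (Lemma \ref{lemItem}). Because low indices are charged by their size, we never need an event on which the confidence bounds are valid.

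{\bf Theorem \ref{thmLower} proof.} We make a random set of $K$ items slightly better than the rest. If one of them is demoted, it becomes a uniformly random ordinary item, so it is rarely displayed. The learner then has too few observations of it to notice whether it was demoted.

{\bf Theorem \ref{thmUcb} proof.} We give all suboptimal items mean zero. Unless they are displayed often, their Hoeffding bonuses stay large. The optimal items can stay ahead of these bonuses only by receiving twice as many clicks as expected.

\section{Conclusion}

On the square-root scale, the click probability obeys a triangle inequality, and variance-aware confidence widths have a bound that does not depend on the mean. These two facts account for the $\tilde{O}(\sqrt{nL})$ regret of cascading bandits. A factor of order $\log n$ still separates Theorems \ref{thmLower} and \ref{thmUpper}, and we have not tried to close it.

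\appendix

\section{Details on related work} \label{appRelated}

{\bf Upper bounds.} Weighting each item's error by its probability of being observed goes back at least to \cite{wang2017}. \cite{liu2022} added variance weights and verified the resulting smoothness condition for cascading bandits. \cite{liu2023} simplified that analysis by exchanging observation probabilities for observation indicators in expectation, a step we also use. For their variant of UCB-V they obtain the leading term $O(\sqrt{nL\log K\log n})$, whose logarithmic factor is smaller than ours. \cite{du2024} recover $\tilde{O}(\sqrt{nL})$ as the one-state, one-step case of cascading reinforcement learning.

The shortest proof of Theorem \ref{thmUpper} that we can assemble from these ideas has four steps. One shows that the indices are optimistic with high probability, converts empirical confidence widths into widths involving the true variance, linearizes the click probability, and sums the $s^{-1/2}$ and $s^{-1}$ parts of the width separately. For the index \eqref{eqKl}, a union bound over sample sizes is too weak for the first step, so one calls on the peeling argument of \cite{garivier2011}. For \eqref{eqV}, the usual tool is the empirical Bernstein inequality of \cite{audibert2009}. Our proof needs neither result. On the square-root scale the width is a single term free of the variance, so there is also nothing to convert and no lower-order sum.

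Closest in spirit to Lemma \ref{lemGeneral} are \cite{hu2026} and \cite{zhuo2026}, who study general adaptive probing problems. They bound the squared Hellinger distance between two transcript distributions by a constant times the sum of the per-item squared distances, weighted by probing probabilities. Inequality \eqref{eqTriangle} below is a one-sided relative of this bound. It is specific to the cascade, where it needs neither transcript distributions nor a chain rule.

{\bf Other borrowed ideas.} The square root is a classical variance-stabilizing transformation \citep{anscombe1948}, and \cite{foster2021} use Hellinger-type distances to obtain first-order regret bounds. Bounding the expected shortfall of an index by a sum over sample sizes is familiar from gap-free analyses of ordinary bandits; see \cite{garivier2022}. We do this for the squared shortfall on the square-root scale. Inequality \eqref{eqThree} is a square-root analogue of Lemma 10.2(c) of \cite{lattimore2020}.

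{\bf Lower bounds.} \cite{vial2022} prove Theorem \ref{thmLower} by following \cite{lattimore2018}, with $K$ groups of items and a stopping time for each group. The comparison with a set of $K-1$ good items, which we use instead, is the argument of \cite{chen2018} for the multinomial logit model. Our proof of Theorem \ref{thmUcb} keeps the idea of \cite{vial2022} that rarely examined items retain large bonuses. It replaces their Hoeffding and union bounds by a count of clicks.

\section{Notes on proofs} \label{appNotes}

We use the following textbook facts; see Chapters 10, 14, and 15 of \cite{lattimore2020}. Theorem \ref{thmUpper} uses only the first, Theorem \ref{thmLower} uses the other two, and Theorem \ref{thmUcb} uses none.

\begin{itemize}
\item \emph{Chernoff bound.} Let $\hw_s$ be the mean of $s$ i.i.d.\ $\mathrm{Bernoulli}(w)$ variables. Put $Z_s=s\,d(\hw_s,w)$ if $\hw_s<w$, and $Z_s=0$ otherwise. Then
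\begin{equation} \label{eqChernoff}
\P(Z_s>z)\leq\exp(-z)\qquad\text{for all } z\geq0 .
\end{equation}
This is the usual bound $\P(\hw_s\leq y)\leq\exp(-s\,d(y,w))$ for $y\leq w$, applied to the largest value $y$ of $\hw_s$ for which $Z_s>z$.

\item \emph{Pinsker's inequality.} If $X$ takes values in $[0,1]$, then $\E_Q X\leq\E_P X+\sqrt{\KL(P,Q)/2}$.

\item \emph{Chain rule.} Fix a policy, and let $P$ and $Q$ be the laws of the history under two instances that differ only at item $e$, where the means are $q$ and $p\in(0,1)$, respectively. Only examinations of $e$ contribute to the relative entropy, so $\KL(P,Q)=\E_P[T_n(e)]\,d(q,p)$. Moreover, $\log x\leq x-1$ gives $d(q,p)\leq(p-q)^2/(p(1-p))$.
\end{itemize}

\section{General gap-free regret decomposition} \label{appGeneral}

The following deterministic lemma bounds the loss from ranking the items by an arbitrary vector $u$. It does not assume $u\geq\bw$.

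\begin{lem} \label{lemGeneral}
Let $u\in[0,1]^L$, and let $A=(a_1,\ldots,a_K)$ consist of $K$ items with the largest values of $u$. Then
\[
\sqrt{r^*}-\sqrt{r(A,\bw)}\leq\Big(\sum_{e\in A^*}h\big(\bw(e),u(e)\big)\Big)^{1/2}+\Big(\sum_{k=1}^K\rho_k(A,\bw)\,h\big(u(a_k),\bw(a_k)\big)\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Fix a list $B=(b_1,\ldots,b_K)$ and $x,y\in[0,1]^L$, and consider the seminorm $\|g\|^2=\sum_k\rho_k(B,y)g(b_k)^2$. Let $z=\max\{x,y\}$ coordinatewise. By \eqref{eqClick}, $r(B,\cdot)$ is nondecreasing and $\rho_k(B,\cdot)$ is nonincreasing. Hence
\begin{equation} \label{eqTriangle}
\sqrt{r(B,x)}\leq\sqrt{r(B,z)}\leq\|\sqrt{z}\|\leq\|\sqrt{y}\|+\|\sqrt{z}-\sqrt{y}\|=\sqrt{r(B,y)}+\big\|(\sqrt{x}-\sqrt{y})_+\big\| .
\end{equation}
Apply this with $(B,x,y)=(A^*,\bw,u)$, bounding the weights by $1$, and with $(B,x,y)=(A,u,\bw)$. Add the two inequalities and use $r(A^*,u)\leq r(A,u)$.
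\end{proof}

\section{Proof of Theorem \ref{thmUpper}} \label{appUpper}

Put $\Lambda=1+\log n$, so that $\sum_{s=1}^n1/s\leq\Lambda$. For $t\geq3$, let $U_t(e)$ be the minimum of $1$ and the index of $e$. The list $A_t$ still consists of $K$ items with the largest values of $U_t$. The algorithms enter the rest of the proof only through the following calculus fact.

\begin{clm} \label{clmIndex}
Let $t\geq3$ and $s=T_{t-1}(e)\geq1$. Write $p=\hw_s(e)$, $u=U_t(e)\in[p,1]$, and $x=\log(t)/s$. For both algorithms,
\[
\text{(i)}\quad\sqrt{u}\leq\sqrt{p}+\sqrt{6x},\qquad\qquad\text{(ii)}\quad h(q,u)\leq d(p,q)-x\quad\text{for all } q\in(u,1].
\]
\end{clm}

\begin{proof}
The case $p=1$ is trivial, so let $p<1$. For $q\geq p$ we have $d(p,q)=\int_p^q\frac{y-p}{y(1-y)}\,dy$. When $p\leq a\leq y$, the integrand is at least $1-a/y\geq1-\sqrt{a/y}$. Integrating over $[a,q]$ gives
\begin{equation} \label{eqThree}
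d(p,q)\geq d(p,a)+h(q,a)\qquad\text{for } p\leq a\leq q\leq1 .
\end{equation}
Taking $a=u$, we see that (ii) follows once we show that $d(p,u)\geq x$ whenever $u<1$.

For \texttt{CascadeKL-UCB}, $d(p,u)=(\log t+3\log\log t)/s$ lies in $[x,6x]$. This gives (ii). It also gives (i), since $h(u,p)\leq d(p,u)$ by \eqref{eqThree} with $a=p$.

For \texttt{CascadeUCB-V}, (i) holds because $u\leq p+2\sqrt{px}+6x\leq(\sqrt{p}+\sqrt{6x})^2$. If $u<1$, put $v=p(1-p)$ and $\delta=u-p=\sqrt{4vx}+6x$. On $[p,u]$ we have $y(1-y)\leq u(1-p)\leq v+\delta$, so $d(p,u)\geq\delta^2/(2v+2\delta)$. This is at least $x$, because $\delta^2\geq4vx$ and $\delta^2\geq4\delta x$.
\end{proof}

We now bound the total cost of a single item.

\begin{lem} \label{lemItem}
For every item $e$,
\[
\E\sum_{t=3}^n h\big(\bw(e),U_t(e)\big)\leq\Lambda^2,\qquad
\E\sum_{t=3}^n\ind(e\text{ is examined in round }t)\,h\big(U_t(e),\bw(e)\big)\leq12\Lambda^2 .
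\]
\end{lem}

\begin{proof}
Write $w=\bw(e)$ and drop $e$ from the notation. If $U_t<w$, then $s=T_{t-1}\geq1$ and $\hw_s<w$, so Claim \ref{clmIndex}(ii) gives $h(w,U_t)\leq(Z_s-\log t)/s$, with $Z_s$ as in \eqref{eqChernoff}. Summing over the possible values of $s$,
\[
\E\,h(w,U_t)\leq\sum_{s=1}^n\frac{\E(Z_s-\log t)_+}{s}\leq\sum_{s=1}^n\frac1s\int_{\log t}^\infty\exp(-z)\,dz\leq\frac{\Lambda}{t}.
\]
The first bound follows by summing over $t$.

For the second bound, each value $s$ of $T_{t-1}$ occurs in at most one round in which $e$ is examined. The value $s=0$ contributes at most $1$. By Claim \ref{clmIndex}(i), a value $s\geq1$ contributes at most $2(\sqrt{\hw_s}-\sqrt{w})^2+12\log(n)/s$. For $w>0$,
\[
\E\big(\sqrt{\hw_s}-\sqrt{w}\big)^2\leq\frac{\E(\hw_s-w)^2}{w}\leq\frac1s ,
\]
and the left side vanishes for $w=0$. The total is thus at most $1+(2+12\log n)\Lambda\leq12\Lambda^2$.
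\end{proof}

To finish, apply Lemma \ref{lemGeneral} with $u=U_t$ and $A=A_t$ for each $t\geq3$, and write its right side as $\sqrt{X_t}+\sqrt{Y_t}$. Given the past and $A_t$, item $a_k^t$ is examined with probability $\rho_k(A_t,\bw)$. Summing Lemma \ref{lemItem} over items therefore gives
\[
\E\sum_{t=3}^nX_t\leq K\Lambda^2,\qquad\E\sum_{t=3}^nY_t\leq12L\Lambda^2 .
\]
For $0\leq r\leq r^*$ we have $r^*-r\leq2\sqrt{r^*}(\sqrt{r^*}-\sqrt{r})$. The first two rounds cost at most $\min\{n,2\}r^*\leq\sqrt{r^*n}\,\Lambda$. By Cauchy--Schwarz,
\[
R_{\pi,\bw}(n)\leq\sqrt{r^*n}\,\Lambda+2\sqrt{r^*}\;\E\sum_{t=3}^n\big(\sqrt{X_t}+\sqrt{Y_t}\big)\leq\sqrt{r^*n}\,\Lambda\big(1+2\sqrt{K}+2\sqrt{12L}\big).
\]
Since $1\leq K\leq L$ and $3+2\sqrt{12}<10$, the theorem follows. \qed

\section{Proof of Theorem \ref{thmLower}} \label{appLower}

Both lower bounds use instances in which $\bw$ equals $p\leq1/(2K)$ on a set $S$ of $K$ items and equals $p-\Delta\in[0,p]$ elsewhere. A list with $j$ items outside $S$ then loses
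\[
(1-p)^{K-j}\big((1-p+\Delta)^j-(1-p)^j\big)\geq j\Delta(1-p)^{K-1}\geq j\Delta/2
\]
in click probability. Let $N(e)\geq T_n(e)$ be the number of rounds in which $e$ is displayed. Since $\sum_eN(e)=nK$,
\begin{equation} \label{eqLinear}
R_{\pi,\bw}(n)\geq\frac{\Delta}{2}\sum_{e\notin S}\E N(e)=\frac{\Delta}{2}\sum_{e\in S}\big(n-\E N(e)\big).
\end{equation}

Take $p=1/(2K)$ and $\Delta=p\sqrt{L/(6n)}\leq p$. For a set $B\subset[L]$ of any size, let $\P_B$ and $\E_B$ refer to the history under the instance with mean $p$ on $B$ and $p-\Delta$ elsewhere. Fix $B$ with $|B|=K-1$ and put $x_e=\E_BN(e)/n$. For $e\notin B$, the chain rule gives
\[
\KL(\P_B,\P_{B\cup\{e\}})\leq nx_e\cdot\frac{2\Delta^2}{p}=\frac{Lx_e}{6K},
\]
so by Pinsker's inequality,
\begin{equation} \label{eqPinsker}
\frac{\E_{B\cup\{e\}}N(e)}{n}\leq x_e+\sqrt{\frac{Lx_e}{12K}} .
\end{equation}
The average of $x_e$ over $e\notin B$ is at most $K/(L-K+1)\leq4K/(3L)\leq1/3$. By concavity, the average of the right side of \eqref{eqPinsker} is at most $1/3+1/3$.

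Now draw $B$ uniformly, and then draw $e$ uniformly outside $B$. The set $S=B\cup\{e\}$ is a uniform $K$-set, and $e$ is uniform in $S$ given $S$. By \eqref{eqLinear}, the regret averaged over $S$ is at least
\[
\frac{\Delta K}{2}\cdot\frac{n}{3}=\frac{\sqrt{nL}}{12\sqrt6}\geq\frac{\sqrt{nL}}{30}.
\]
Some $S$ has regret at least this average. \qed

\section{Proof of Theorem \ref{thmUcb}} \label{appUcb}

Let $p=\frac18\sqrt{L/(nK)}\leq1/(8K)$, and let $\bw$ equal $p$ on $[K]$ and $0$ elsewhere. Let $C(e)$ be the number of clicks on $e$ in the $n$ rounds, and put $C=\sum_eC(e)$ and $M=\sum_{e>K}N(e)$. Since $\E C\leq nKp=\sqrt{nLK}/8$, Markov's inequality shows that $C\leq\sqrt{nLK}/4$ with probability at least $1/2$. We will show that $M>nK/4$ on this event. Then \eqref{eqLinear} with $\Delta=p$ gives
\[
R_{\pi,\bw}(n)\geq\frac{p}{2}\cdot\frac{nK}{8}=\frac{\sqrt{nLK}}{128}.
\]

Suppose instead that $C\leq\sqrt{nLK}/4$ and $M\leq nK/4$. Since $n\geq LK$, we have $C\leq n/4$. All $K$ displayed items are examined in a round without a click, so
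\begin{equation} \label{eqMany}
\sum_{e\leq K}T_n(e)\geq K(n-C)-M\geq nK/2 .
\end{equation}

Put $m=nK/(3L)$. At most $M/m\leq3L/4$ of the items $e>K$ are examined more than $m$ times, which leaves at least $L/4-K\geq K$ items that are not. Hence, in every round $t\geq2$, each displayed item has index at least $c_t/\sqrt{m}$, where $c_t=\sqrt{1.5\log t}\geq1$.

Fix $e\leq K$ and put $s=T_n(e)-1$. If $s\geq1$, the last examination of $e$ occurs in some round $t\geq2$, and in that round $c_t/\sqrt{m}\leq C(e)/s+c_t/\sqrt{s}$. Therefore $s\leq\sqrt{m}\,(C(e)+\sqrt{n})$, which also holds if $s\leq0$. Summing over $e\leq K$ and using $n\geq L\geq8K$,
\[
\sum_{e\leq K}T_n(e)\leq K+\sqrt{m}\,\big(C+K\sqrt{n}\big)\leq nK\Big(\frac18+\frac{1}{4\sqrt3}+\frac{1}{\sqrt{24}}\Big)<\frac{nK}{2}.
\]
This contradicts \eqref{eqMany}. \qed

\end{document}
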